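# Hostility sets how many colonies it takes to escape the tragedy of the commons: A sharp threshold for large colonies with long-range migration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ colonies of cooperators and defectors, each with a carrying capacity of order $K$, in which a fraction $h$ of all migrants is killed on arrival. We study the individual-based version of a model proposed for the ant *Pristomyrmex punctatus*, in the regime where its homogeneous deterministic solutions die out. The rates are fixed while $K\to\infty$. Local migration may follow any doubly stochastic network, provided a positive fraction of the migrants settles in uniformly chosen colonies. We prove that the critical number of colonies is $K^{\gamma+o(1)}$, with an explicit exponent that does not depend on the network. For the prisoner's dilemma with sucker's payoff $S<0$, migration rates $\mu^C,\mu^D$ and $h>0$, it is $\gamma=(|S|+h\mu^C)/(h\mu^D)-1$. Below the threshold, a homogeneous mixed metapopulation dies out in time $O(\log K)$ with high probability. Above it, the cooperators persist for a time at least $\exp(MK^{-\gamma-o(1)})$, and so do the defectors if $h(\mu^C+\mu^D)\le1$. Without hostility, even $\exp(K^{1/5})$ colonies collapse. Hostility can therefore avert the collapse under symmetric migration, which it cannot do in the deterministic model.

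**Keywords:** Evolutionary games, tragedy of the commons, metapopulation, hostility, birth–death process, critical size.

## I. Introduction

A population that lives off the work of its cooperators can be destroyed by its own defectors. This is the collapsing form of the tragedy of the commons (TOC) [1, 2]. The queenless ant *Pristomyrmex punctatus* is exposed to it, because its cheaters reproduce, do no work and depress the productivity of their nest [3]. Nevertheless, a cheater lineage has persisted in the field for a long time by moving between nests [4].

Das Bairagya and Chakraborty [5] proposed that hostility towards immigrants is part of the explanation. In their deterministic model, the homogeneous defector-dominated extinction state loses stability when $h(\mu^D-\mu^C)>|S|$. If both types migrate equally often, hostility is of no help. They also point out that differential equations are unreliable near extinction, and they leave the birth–death process for future study.

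There is good reason to expect that process to behave differently. Durrett and Levin [6] studied within-colony dynamics of the same form. They found extinction in the differential equations, but coexistence in numerical studies of discrete individuals on many patches (see also [7]). Rescue of cooperators by the very crash that defectors cause has since been seen in simulations [8] and in engineered bacteria [9].

Two idealizations thus give opposite answers: infinitely large colonies die, whereas infinitely many colonies can live. We determine where the boundary between them lies. Suppose there are $M=K^{\beta}$ colonies. Under the assumptions and initial conditions of Sec. II, which include some long-range migration and $h(\mu^D-\mu^C)<\min(|S|,T-1)$, where $T$ is the temptation payoff, the collapse is averted as $K\to\infty$ if

$$h\left[(1+\beta)\mu^D-\mu^C\right]>|S|. \tag{1}$$

It occurs if the inequality is reversed. The condition of Ref. [5] is formally the case $\beta=0$.

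The formula comes from a race. During a crash, cooperators decline at rate $a=|S|+h\mu^C$ and defectors at rate $b=h\mu^D$. Colonies free of defectors appear after a time $(\log K)/b$, when about $MK^{1-a/b}$ cooperators remain. This suggests the threshold but does not prove survival. The survivors are reinfected, the colonies fall out of step, and further crashes start from states that we cannot describe. Our main step is to show that none of these later crashes is deeper than the first, on the logarithmic scale.

The question is analogous to Bartlett's critical community size for epidemics [10]. Following populations on a logarithmic scale is a method of Refs. [11, 12]. The second of these gives criteria for evolutionary suicide and re-emergence in a single population, over times of order $\log K$. Our Lyapunov functions are relatives of those of permanence theory [13]. To our knowledge, the threshold (1) is new.

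## II. Game theoretical model

Colony $i\in\{1,\dots,M\}$ contains $C_i$ cooperators and $D_i$ defectors. Put $N_i=C_i+D_i$ and $x_i=C_i/N_i$. The totals over all colonies are $C$ and $D$, and the averages are $\bar C=C/M$ and $\bar D=D/M$. An individual of type $X\in\{C,D\}$ in colony $i$

- gives birth at rate $\lambda^X(x_i)$,
- dies at rate $\omega^X(x_i)+N_i/K$,
- emigrates at rate $\mu^X>0$.

The functions $\lambda^X,\omega^X$ are nonnegative and Lipschitz on $[0,1]$. Cooperators benefit everyone, so $\lambda^X$ is nondecreasing and $\omega^X$ is nonincreasing. The fitness is $f^X=\lambda^X-\omega^X$. The prisoner's dilemma (PD) of Ref. [5], with $T>1$ and $S<0$, is

$$\lambda^C=x,\qquad \omega^C=|S|(1-x),\qquad \lambda^D=Tx,\qquad \omega^D=0 .$$

With probability $p$, an emigrant goes to a colony chosen uniformly from all $M$, where it is killed with probability $h_d$. Otherwise it goes from $i$ to $j$ with probability $Q_{ij}$ and is killed with probability $h_n$. The local network $Q$ is any doubly stochastic matrix. A ring gives the rewired ring of Ref. [5], except that our long jumps may also end at home or next door. Define

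$$h=ph_d+(1-p)h_n,\qquad q=p(1-h_d),\qquad \Pi_{ij}=\frac qM+(1-p)(1-h_n)Q_{ij}.$$

Every row and column of $\Pi$ sums to $1-h$. For fixed $M$ and $K\to\infty$, the densities $\phi_i^X=X_i/K$ follow

$$\dot\phi_i^X=\phi_i^X\left[f^X(x_i)-\phi_i^C-\phi_i^D-\mu^X\right]+\mu^X\sum_j\phi_j^X\Pi_{ji}. \tag{2}$$

Write $g^X=f^X-h\mu^X$ and

$$a=-g^C(0),\qquad b=-g^D(0),\qquad r=g^C(1),\qquad \tau=g^D(1).$$

**Throughout the paper we assume**

$$q>0,\qquad r>0,\qquad b\ge0,\qquad g^D>g^C\ \text{ on }[0,1]. \tag{3}$$

In words, some strangers are admitted, cooperators are viable alone, defectors are not, and defection pays even after the losses to hostility. In particular, $a>b$ and $\tau>r$. For the PD, the last three conditions reduce to $h\mu^C<1$ and $h(\mu^D-\mu^C)<\min(|S|,T-1)$. When $b>0$ we set

$$\gamma=\frac ab-1>0 .$$

All initial states satisfy $C_i,D_i\le rK$ for every $i$. Our collapse results concern two kinds of initial state.

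- **(I1) Homogeneous mixture.** $X_i(0)=\lfloor\phi_0^XK\rfloor$ for all $i$, with fixed $\phi_0^C,\phi_0^D\in(0,r]$.
- **(I2) Arbitrary invasion.** $C(0)\ge\theta MK$ for a fixed $\theta>0$, and $D(0)\to\infty$ as $K\to\infty$, however slowly. The individuals may be placed in any way. Here we also require $0\le\mu^D-\mu^C<\min(f^D-f^C)$, which includes symmetric migration.

The letters $c$ and $L$ denote positive constants that may change from line to line. They may depend on the rates and on auxiliary parameters, but never on $K$, $M$, $Q$ or the current state. We always take $K$ large.

## III. Analysis near the extinction state

We repeatedly use a standard concentration bound. Let $\xi_1,\dots,\xi_n$ be independent, with weights $Z(\xi_j)\ge0$ that have a uniformly bounded exponential moment. Suppose that replacing $\xi_j$ by $\xi_j'$ changes a function $F$ by at most $Z(\xi_j)+Z(\xi_j')$. Then, for fixed $\eta>0$ and any $n'\ge n$,

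$$\mathbb P\left(|F-\mathbb EF|>\eta n'\right)\le2e^{-cn'}. \tag{4}$$

Indeed, the increments of the Doob martingale are bounded by $Z(\xi_j)+\mathbb EZ(\xi_j)$. Their conditional moment generating functions are therefore at most $e^{Lz^2}$ for small $|z|$, and Chernoff's bound applies.

### A. Overfull colonies

Fix $\delta>0$. Call a colony *overfull* if $C_i>(r+\delta)K$ or $D_i>(\tau+\delta)K$. Such colonies do occur when $M$ or the time horizon is very large, so we must bound their effect. Let $\Xi(s,s')$ count the deaths inside overfull colonies during $[s,s']$, excluding killings of migrants. Let $\Gamma=\left(C+D-(r+\tau+2\delta)MK\right)_+$.

**Lemma 1.** *There is $c>0$ such that, with $\kappa=Me^{-cK}$, for all $s,t\ge0$,*

$$\mathbb E\exp\{c\,\Gamma(s+t)+c\,\Xi(s,s+t)\}\le(1+s)e^{\kappa(1+t)}.$$

*Moreover, the probability that some colony becomes overfull by time $t$ is at most $e^{\kappa(1+t)}-1$.*

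*Proof.* For a small $\vartheta>0$, put

$$z_i^X=\vartheta\left[X_i-\left(g^X(1)+\tfrac34\delta\right)K\right],\qquad w_i^X=\frac{e^{z_i^X}}{1+e^{z_i^X}},\qquad \Psi=\sum_{X,i}\log\left(1+e^{z_i^X}\right).$$

Changing $X_i$ by $\pm1$ multiplies $e^\Psi$ by $1+(e^{\pm\vartheta}-1)w_i^X$. A move from $i$ to $j$ multiplies it by at most $1+(e^{-\vartheta}-1)w_i^X+(e^{\vartheta}-1)w_j^X$. Since $w_i^X$ increases with $X_i$, Birkhoff's theorem and the rearrangement inequality give

$$\sum_{i,j}X_i\Pi_{ij}w_j^X\le(1-h)\sum_iX_iw_i^X .$$

For small $\vartheta$, the generator $\mathcal L$ therefore satisfies

$$e^{-\Psi}\mathcal Le^\Psi\le(1-e^{-\vartheta})\sum_{X,i}X_iw_i^X\left[g^X(1)+\tfrac14\delta-X_i/K\right].$$

If $X_i\le(g^X(1)+\delta/2)K$, then $w_i^X\le e^{-\vartheta\delta K/4}$. Otherwise the bracket is at most $-c(1+X_i/K)$. Hence, with $\kappa_0=Me^{-cK}$,

$$e^{-\Psi}\mathcal Le^\Psi\le\kappa_0-cH,\qquad H=\sum_{X,i}X_iw_i^X(1+X_i/K).$$

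We also have $\Psi(0)\le\kappa_0$ and $\Psi\le LH+\kappa_0$. It follows that $\mathcal Le^\Psi\le e^\Psi(L\kappa_0-c\Psi)\le e^{L'\kappa_0}$, and so $\mathbb Ee^{\Psi(s)}\le(1+s)e^{L'\kappa_0}$ for a constant $L'\ge1$.

In an overfull colony, some type has both $w_i^X\ge\frac12$ and $N_i\le LX_i$. Thus $\Xi$ increases at rate at most $LH$. For small $c_1$, the process $\exp\{\Psi(s+t)+c_1\Xi(s,s+t)-\kappa_0t\}$ is then a supermartingale in $t$. As $\Psi\ge\vartheta\Gamma$, the first claim follows.

For the second claim, stop at the first time a colony is overfull. At that time $e^\Psi\ge2$, while $e^\Psi\ge1$ always. ∎

### B. Growth and decay over a fixed time

The next result bounds the changes in $C$ and $D$ using only these two totals, however the individuals are arranged. Fix $\epsilon_1\in(0,r)$, and write $a_+=a+\epsilon_1$, $b_\pm=b\pm\epsilon_1$ and $r_-=r-\epsilon_1$.

**Proposition 2.** *There are $\delta,\eta>0$ and $t,A,J>1$ for which the following statements hold from any state. Their hypotheses refer to time $0$.*

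- **(W0)** *$X(s)\ge e^{-J}X(0)$ for all $s\le t$.*
- **(W1)** *If $\bar C,\bar D\le K/A$, then $C(t)\ge e^{-a_+t}C(0)$ and $D(t)\ge e^{-b_+t}D(0)$.*
- **(W2)** *If $\bar C\le K/A$, and either $\bar D\le1/A$ or $\bar C\ge A\max(1,\bar D)$, then $C(t)\ge e^{r_-t}C(0)$.*
- **(W3)** *If $\bar C\le\bar D/A$, then $D(t)\le e^{-b_-t}D(0)$.*
- **(W4)** *If $\bar D\le K/A$ and $\bar C\ge A\max(1,\bar D)$, then $D(t)\ge2D(0)$.*

*More precisely, the probability that a conclusion about type $X$ fails and $\Xi(0,t)\le\eta X(0)$ is at most $Le^{-cX(0)}$. In the first case of (W2), add $Le^{-cM}$. Furthermore, for any $m\ge X(0)$,*

$$\mathbb P\left(\sup_{s\le t}X(s)>e^Jm\right)\le2e^{-cm}. \tag{5}$$

*All of this remains true if $A$ or $J$ is increased.*

*Proof.* Choose $\delta$ so that

$$2\delta<\epsilon_1,\qquad g^C(1-\delta)-2\delta>r_-,\qquad g^D(1-\delta)>r+2\delta. \tag{6}$$

We next fix a large $t$, as required in Steps 2 and 5. The constants $A,J,\eta$ are chosen after $t$.

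*Step 1: marked trees.* Let $\bar\lambda=\max_X\lambda^X(1)$ and $\bar\omega=\max_X\omega^X(0)+r+\tau+2\delta$. Give each initial individual an independent tree of potential descendants. Every member of a tree receives three kinds of Poisson marks.

- Birth marks arrive at rate $\bar\lambda$ and have uniform labels in $[0,\bar\lambda]$. Each creates a new member in the same colony.
- Death marks arrive at rate $\bar\omega$ and have uniform labels in $[0,\bar\omega]$.
- Migration marks arrive at rate $\mu^X$. Each specifies the kind of jump, its destination and whether it is fatal.

The tree itself ignores all deaths. In the real process, a living individual obeys its migration marks. It obeys a birth or death mark when the label is below its current rate. Its death rate can exceed $\bar\omega$ only in an overfull colony, and we supply this excess by additional clocks.

A *visit* is a stay of one member in one colony, begun at time $0$, by a birth or by a migration. The number $Z$ of visits in a tree up to time $t$ is dominated by a Yule process, so it has an exponential moment. Let $\bar Z\ge1$ bound $\mathbb EZ^2$.

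Since $X(s)$ is at most the sum of $Z$ over the trees of type $X$, (4) gives (5) with $e^J=2\bar Z$. Individuals with no marks in $[0,t]$ can die only in overfull colonies. Counting them gives (W0) for large $J$ and small $\eta$.

*Step 2: decay of the defectors.* Assume the hypothesis of (W3). By (5), outside an event of probability $Le^{-cD(0)}$, we have $C\le2\bar ZD(0)/A$ and $D\le2\bar ZD(0)$ throughout $[0,t]$. Stop the process if either bound fails.

Since $\sum_iD_ix_i\le C$, the total $D$ increases at rate at most $\lambda^D(0)D+LC$. It decreases at rate at least $(\omega^D(0)+h\mu^D)D-LC$. For small $z>0$, the drift of $\exp(ze^{bs}D)$, divided by its value, is therefore at most $L(z/A+z^2)D(0)$, with $L$ independent of $z$ and $A$. Take $z$ small and $A$ large. Markov's inequality gives $D(t)\le2e^{-bt}D(0)$ outside an event of probability $Le^{-cD(0)}$. This proves (W3) once $e^{\epsilon_1t}\ge2$.

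*Step 3: long-range migrants avoid crowds.* Fix a type $X$, put $n=X(0)$, and designate $\lceil n/2\rceil$ of its individuals as candidates. A candidate is a *pioneer* if its only mark in $[0,1]$ is a nonfatal long jump. This has a probability $\pi>0$ that does not depend on $t$. The pioneer's *family* is its tree during $[1,t]$.

Let $\mathcal G$ record who the pioneers are, together with the trees of all other individuals. Given $\mathcal G$, the families are independent and start in uniform colonies. As $Q$ is doubly stochastic, each of their visits has a uniform location.

The *$X'$-load* of a colony is its number of visits of type $X'$, omitting the pioneers' visits before their first jump. It bounds $X'_i$ throughout $[1,t]$. Fix $\eta_1\in(0,1)$ and put $A_1=8\bar Z^2/\eta_1$.

**Claim.** Let $\ell\ge A_1X'(0)/M$, and also $\ell\ge A_1$ if $X'=X$. Outside an event of probability $L(e^{-cn}+e^{-c\ell M})$, all but $\eta_1n$ families visit only colonies with $X'$-load at most $3\ell$.

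To prove this, let $W_i$ count the visits of all families to colony $i$. Let $\mathcal B$ be a $\mathcal G$-measurable set of at most $2\bar ZM/A_1$ colonies. Then $\sum_{i\in\mathcal B}W_i$ has conditional mean at most $\eta_1n/4$. By (4), outside an event of probability $2e^{-cn}$,

$$\text{at most }\eta_1n/2\text{ families visit }\mathcal B. \tag{7}$$

Also by (4), the trees of type $X'$ have at most $2\bar Z\ell M/A_1$ visits in total, outside an event of probability $2e^{-c\ell M}$. So (7) applies to the set of colonies where non-pioneers contribute more than $\ell$ to the load. This proves the claim if $X'\ne X$.

If $X'=X$, we also discard the families that visit a colony with $W_i>2\ell$. Their number is at most

$$F=2\sum_i(W_i-\ell)_+\le\frac1{2\ell}\sum_iW_i^2 .$$

Independence and uniformity give $\mathbb E[\sum_iW_i^2\mid\mathcal G]\le n\bar Z(1+n/M)$, so $\mathbb E[F\mid\mathcal G]\le\eta_1n/8$. The bound (4) applies to $F$ with weights $2Z$, and the claim follows.

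For large $A$ and $K$, the claim has two consequences. Each holds throughout $[1,t]$ in the colonies visited by all but $\eta_1n$ families.

- If $X'(0)/M\le K/A$, then $X'_i\le\delta K$. Take $\ell=\delta K/3$.
- If $X=C$ and $\bar D\le1/A$, then $D_i=0$. Take $X'=D$ and $\ell=1/4$.

*Step 4: abundant cooperators reach most colonies.* Suppose $\bar C\ge A\max(1,\bar D)$. Call a non-candidate cooperator a *settler* if its only mark in $[0,t]$ is a nonfatal long jump before time $1$. Let $\pi'>0$ be the probability of this, and put $\ell'=\pi'\bar C/6$.

There are at least $C(0)/3$ non-candidate cooperators. A fixed set of $j=\lceil M/A_1\rceil$ colonies thus receives a binomial number of settlers with mean at least $2\ell'j$. That number is below $\ell'j$ with probability at most $e^{-\ell'j/4}$. Sum over the at most $2^M$ such sets and take $A$ large. Outside an event of probability $e^{-cC(0)}$, at most $M/A_1$ colonies have fewer than $\ell'$ settlers. We discard the families that visit them, using (7).

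Apply the claim twice more, with $(X',\ell)=(D,\delta\ell'/6)$ and with $(X',\ell)=(X,A_1\bar C)$. Settlers die only in overfull colonies, so at most $2\Xi/\ell'$ colonies lose more than $\ell'/2$ settlers, where $\Xi=\Xi(0,t)$. Each of these colonies is visited by at most $3A_1\bar C$ of the remaining families. We discard those families too; there are at most $L\Xi$ of them.

The families still left visit only colonies with $C_i\ge\ell'/2$ and $D_i\le\delta\ell'/2$ throughout $[1,t]$. In these colonies $x_i\ge1-\delta$.

*Step 5: counting descendants.* For (W1), (W2) and (W4), respectively, set

$$(x_0,\sigma)=(0,\,2\delta),\qquad(1-\delta,\,2\delta),\qquad(1-\delta,\,r+2\delta).$$

Discard also every pioneer whose tree suffers a death in an overfull colony. In all, at most $5\eta_1n+L\Xi$ families have been discarded. During $[1,t]$, members of the other families always experience $x_i\ge x_0$. They also experience $N_i\le\sigma K$ whenever their colony is not overfull.

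Each remaining family therefore contains, alive, the branching process obtained from its marks with birth rate $\lambda^X(x_0)$ and death rate $\omega^X(x_0)+\sigma+h\mu^X$. The size $Y$ of this process at time $t$ has mean

$$\bar Y=e^{(g^X(x_0)-\sigma)(t-1)} .$$

Choose $B$ so that $\mathbb E\min(Y,B)\ge\bar Y/2$. By (4), the sum of $\min(Y,B)$ over all pioneers is at least $\pi\bar Yn/5$, outside an event of probability $2e^{-cn}$. Choose $\eta_1$ small, then $A$ large, then $\eta$ small. When $\Xi\le\eta n$, we obtain

$$X(t)\ge\tfrac15\pi\bar Yn-B(5\eta_1n+L\Xi)\ge\tfrac16\pi\bar Yn .$$

As $\pi$ does not depend on $t$, (6) gives the three conclusions for large $t$. Every application of the claim had $\ell M\ge cn$, except the one with $\ell=1/4$. Also, $C(0)\ge n$ in Step 4. This gives the stated probabilities. ∎

### C. The crash

**Lemma 3.** *Fix $\zeta\in(0,1)$. Let $M\le\exp(K^{1/5})$, and start from (I1) or (I2). There are a constant $\theta_1\in(0,\zeta]$ and a stopping time $s_*\le L\log(MK)$ such that, with probability tending to one,*

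$$D_i(s_*)\ge2\theta_1K\quad\text{and}\quad C_i(s_*)\le\tfrac12\zeta\theta_1K\qquad\text{for all }i. \tag{8}$$

*Proof.* We first note that the usual fluid approximation [14] is uniform in the network. The right side of (2) is Lipschitz in the maximum norm on bounded sets, uniformly in $M$ and $Q$. While the densities are bounded, each jumps by $1/K$ at rate at most $LK$. On a fixed time interval, its martingale part therefore exceeds a fixed tolerance with probability at most $2e^{-cK}$. By Gronwall's inequality, all densities stay close to the solution of (2), outside an event of probability $LMe^{-cK}$. That solution is bounded, by the maximum principle.

It thus suffices to reach a state from which (2) leads, after a fixed time $s_0$, to

$$\phi_i^D\ge3\theta_1,\qquad\phi_i^C\le\zeta\theta_1/4\qquad\text{for all }i. \tag{9}$$

In case (I1), the solution is homogeneous. By (3), $\phi^C/\phi^D$ tends to zero. Since $b\ge0$, the positive quantity $\phi^D$ then also tends to zero. So (9) holds for large $s_0$, with $\theta_1=\phi^D(s_0)/3$.

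In case (I2), we first let the defectors multiply. Take the constants of Proposition 2 for any fixed $\epsilon_1$. By Lemma 1, with probability tending to one no colony is overfull before time $K$. Put $\theta_2=\min(\theta,e^{-J}/A)$. Consider a window of length $t$ that starts with $\bar C\ge\theta_2K$ and $\bar D<\theta_2K/A$.

By (W4), $D$ at least doubles in this window. The bound $\bar C\ge\theta_2K$ holds again at its end, by (W2) if $\bar C\le K/A$ and by (W0) otherwise. The failure probabilities of successive windows sum to at most $L\sum_{j\ge0}e^{-c2^jD(0)}$, which tends to zero. So within $O(\log(MK))$ windows we reach a state with $\bar D\ge\theta_2K/A$ and no overfull colony.

Now run (2) from that state. Per capita losses are bounded, and every colony receives defectors at a rate of at least $q\mu^D$ times their mean density. Hence $\min_i\phi_i^D(1)\ge c$. The ratios $z_i=\phi_i^C/\phi_i^D$ obey

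$$\dot z_i=z_i\left[f^C(x_i)-f^D(x_i)+\mu^D-\mu^C\right]+\sum_j\Pi_{ji}\frac{\phi_j^D}{\phi_i^D}\left(\mu^Cz_j-\mu^Dz_i\right).$$

By (I2), the bracket is at most $-c$, and the sum is nonpositive where $z_i$ is largest. Thus $x_i\le z_i\le Le^{-cs}$ for $s\ge1$.

It follows that the largest $\phi_i^C$ has logarithmic derivative at most $-a+Le^{-cs}$. The smallest $\phi_i^D$ has logarithmic derivative at least $-b-L\phi_i^D$. Therefore

$$\max_i\phi_i^C\le Le^{-as},\qquad\min_i\phi_i^D\ge ce^{-bs}/s\qquad(s\ge1).$$

Since $a>b$, (9) holds for large $s_0$, with $3\theta_1=ce^{-bs_0}/s_0$. ∎

The rest of the crash lasts too long for the fluid approximation, so we use barriers.

**Lemma 4.** *There is $L_0$, depending only on the rates, with the following property. Let $\zeta$ be small, let $\rho,\theta_1\in(0,\zeta]$, and suppose the inequalities (8) hold at time $0$. Let*

$$\dot y=-(b+L_0\rho+L_0y/K)\,y,\qquad y(0)=\theta_1K .$$

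*Let $s^\dagger$ be the first time that some $D_i\le y$ or some $C_i\ge\zeta y$. Then, for all $s\ge0$, with $L$ independent of $\rho$,*

$$\mathbb P(s^\dagger\le s)\le LM(1+s)\rho^{-3}e^{-\zeta\rho^2y(s)/2},\qquad \mathbb E\left[C(s);\,s^\dagger>s\right]\le MKe^{g^C(\zeta)s}, \tag{10}$$

*and*

$$y(s)\ge\frac{\theta_1Ke^{-(b+L_0\rho)s}}{1+L_0s}. \tag{11}$$

*Proof.* The function $\tilde y=ye^{(b+L_0\rho)s}$ satisfies $\dot{\tilde y}\ge-L_0\tilde y^2/K$, which gives (11). Before $s^\dagger$, every $x_i\le\zeta$, so the drift of $C$ is at most $g^C(\zeta)C$. This gives the second bound in (10).

For the first bound, consider $U_i=e^{-\rho(D_i-y)}$ and $V_i=e^{\rho(C_i-\zeta y)}$ before $s^\dagger$. We may count a jump from $i$ to itself as a departure and a separate arrival, since this only increases their drifts.

The number $D_i$ increases at rate at least $[\lambda^D(0)+(1-h)\mu^D]y$. It decreases at rate at most $D_i[\omega^D(0)+\mu^D+2D_i/K]$. If $D_i\le(1+\rho)y$, then for a suitable $L_0$ the drift of $U_i$ is at most

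$$\rho U_i\left[\dot y+(b+L_0\rho+L_0y/K)y\right]=0 .$$

Otherwise $z=D_i-y$ exceeds $\rho y$, and $D_i\le2z/\rho$. The drift is then at most $L\rho D_i^2e^{-\rho z}\le L\rho^{-3}e^{-\rho^2y/2}$.

The number $C_i$ increases at rate at most $[\lambda^C(\zeta)+(1-h)\mu^C]\zeta y$. It decreases at rate at least $[\omega^C(\zeta)+\mu^C]C_i$. If $C_i\ge(1-\rho)\zeta y$, the drift of $V_i$ is at most

$$\rho\zeta yV_i\left[b+g^C(\zeta)+O(\rho)+L_0y/K\right]=\rho\zeta yV_i\left[b-a+O(\zeta)\right],$$

which is negative for small $\zeta$. Otherwise the drift is at most $L\rho ye^{-\zeta\rho^2y}\le L\rho^{-1}e^{-\zeta\rho^2y/2}$.

The sum $\sum_i(U_i+V_i)$ starts at no more than $2Me^{-\rho\zeta y(0)/2}$, and it is at least $1$ at time $s^\dagger$. Optional stopping completes the proof. ∎

## IV. Results

### A. Without hostility ($h=0$)

In the PD without hostility, $b=0$. Only crowding removes defectors from a ruined colony, and it does so too slowly.

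**Theorem 1.** *Assume (3) and $b=0$. Start from (I1) or (I2), with $M\le\exp(K^{1/5})$. With probability tending to one as $K\to\infty$, the cooperators are extinct by time $2K^{1/4}$. The defectors then die out almost surely.*

*Proof.* Fix a small $\zeta$ with $g^C(\zeta)<0$. Lemma 3 gives (8) at a time $O(K^{1/5})$. From there apply Lemma 4 with $\rho=K^{-1/4}$ and $s=K^{1/4}$. By (11), $y(s)\ge cK^{3/4}$. Both bounds in (10) are then at most $LMKe^{-cK^{1/4}}$, which tends to zero. Once $C=0$, the drift of $D$ is at most $-D/K$. ∎

### B. With hostility ($h\ne0$)

Hostility makes $b$ positive in the PD. The crash still takes place, and it has at least the depth suggested in the Introduction.

**Theorem 2.** *Assume (3) and $b>0$. Start from (I1) or (I2), with $M$ bounded by a fixed power of $K$. Fix $\epsilon>0$. There is a stopping time, bounded by $L\log K$, at which*

$$C<MK^{-\gamma+\epsilon}$$

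*with probability tending to one. If $M\le K^{\gamma-\epsilon}$, the whole metapopulation is extinct by a time $O(\log K)$, with probability tending to one.*

*Proof.* Apply Lemma 3, and then Lemma 4 with

$$\rho=\zeta,\qquad s=\frac{(1-\zeta)\log K}{b+L_0\zeta}.$$

By (11), $y(s)\ge cK^\zeta/\log K$, so the first bound in (10) tends to zero. The second bound equals $MK^{\chi}$, where

$$\chi=1+\frac{(1-\zeta)g^C(\zeta)}{b+L_0\zeta}\longrightarrow-\gamma\qquad\text{as }\zeta\to0 .$$

Choose $\zeta$ so that $\chi\le-\gamma+\epsilon/2$, and apply Markov's inequality.

If $M\le K^{\gamma-\epsilon}$, this leaves no cooperators. Since $e^{-\tau s}D$ is a supermartingale, the expected number of defectors at that time is at most polynomial in $K$. Without cooperators it decays at rate at least $b$, so a further time $O(\log K)$ suffices. ∎

### C. Sustaining coexistence

The next theorem is the matching lower bound. It has no upper limit on $M$, and it does not need (I1) or (I2).

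**Theorem 3.** *Assume (3) and $b>0$, and fix $\epsilon,\theta>0$. There is $K_0$ such that the following holds for all $K\ge K_0$, all $M\ge K^{\gamma+\epsilon}$ and all $Q$. Put $m_0=MK^{-\gamma-\epsilon}$. Start from any state with $C_i,D_i\le rK$ and $C(0)\ge\theta\max(M,D(0))$. With probability at least $1-e^{-m_0}$,*

$$C(s)\ge m_0\qquad\text{for all }s\le e^{m_0}.$$

*If $b\le r$, then on the same event, once $D$ has reached $\theta M$ it stays at or above $m_0$ until time $e^{m_0}$.*

*Proof.* Choose $\epsilon_1<\min(b,r)$ so small that $\gamma'=a_+/b_--1$ is at most $\gamma+\epsilon/4$. If $b\le r$, require also $\gamma'b_+/r_-\le\gamma+\epsilon/4$. Take the constants of Proposition 2. Enlarge $J$ and then $A$ so that

$$\alpha:=\log A\ge J\ge t\max(a_+,b_+,r_-),\qquad e^J\ge r+\tau+2\delta+1 .$$

Put $m=m_0K^{\epsilon/2}\le M$ and $k=\log K$. At the sampling times $0,t,2t,\dots$, record

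$$u=\log\frac CM,\qquad v=\log\frac{\max(D,m)}M .$$

*Good windows.* Call a window between consecutive sampling times *good* if all of the following hold.

- $\Xi\le\eta m$ over the window, and $\Gamma\le m$ at its end.
- Neither type $X$ exceeds $e^J\max(X,m)$, with $X$ evaluated at the start.
- All applicable conclusions (W0)–(W4) hold for each type that starts with at least $m$ individuals.

Note that $\kappa=Me^{-cK}=o(m)$. By Lemma 1 and Proposition 2, the probability that the window at time $s$ starts with $C\ge m$ and is not good is at most $L(1+s)e^{-cm}$. Summing over the windows that start by time $e^{m_0}$ gives at most $Le^{2m_0-cm}\le e^{-m_0}$. We work outside this exceptional event, and the remaining argument is deterministic.

Let $\Delta$ denote the change over a good window that starts with $C\ge m$. We have $|\Delta u|,|\Delta v|\le J$. Also, $v\le k+J$ at time $0$ and at the end of each such window. Furthermore,

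$$\begin{aligned}
u,v\le k-\alpha&\ \Longrightarrow\ \Delta u\ge-a_+t,\quad\Delta v\ge-b_+t,\\
u\le k-\alpha,\ v\le-\alpha&\ \Longrightarrow\ \Delta u\ge r_-t,\\
u\le v-\alpha&\ \Longrightarrow\ \Delta v\le-b_-t,\\
u\ge\alpha,\ v\le-\alpha&\ \Longrightarrow\ \Delta v\ge0 .
\end{aligned} \tag{12}$$

The lower bounds on $\Delta v$ are automatic when $D<m$. In the third line $D\ge Am$, so the truncation at $m$ does no harm.

*Cooperators.* Define $\Phi=u-G(v)$, where

$$G(v)=\frac{a_+}{b_-}(v+\alpha+J)_++\frac J{b_-t}(v-k+\alpha+J)_+ .$$

Roughly, $Me^\Phi$ is the number of cooperators that would remain if a crash began now and lasted until defectors were scarce. For $v\le k+J$,

$$0\le G(v)\le v_++\gamma'k+L_1$$

with a constant $L_1$. We claim that $\Delta\Phi\ge0$ whenever

$$\Phi\le-\gamma'k-L_1-2\alpha-2J .$$

This inequality implies $u\le v_+-2\alpha-2J$. We apply (12) in three cases.

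1. If $v>k-\alpha$, then $u\le v-\alpha$, so $v$ falls by at least $b_-t$. The second term of $G$ falls by at least $J$, while $\Delta u\ge-J$.
2. If $-\alpha\le v\le k-\alpha$, then again $u\le v-\alpha$. The first term of $G$ falls by at least $a_+t$, while $\Delta u\ge-a_+t$.
3. If $v<-\alpha$, then $u$ increases. If $u\le v-\alpha$, then $v$ falls. Otherwise $v<-\alpha-2J$, and $G$ vanishes at both ends of the window.

This proves the claim. In any good window, $\Phi$ falls by at most a constant. Initially $u\ge v_++\log\theta$, so $\Phi\ge-\gamma'k-L_1+\log\theta$. By induction,

$$u\ge\Phi\ge-\gamma'k-L_2 \tag{13}$$

at all sampling times. The induction can continue because (13) implies $C\ge m$ for large $K$. Between sampling times, (W0) gives $C\ge e^{-J}m\ge m_0$.

*Defectors.* Suppose $b\le r$, and define

$$\Theta=v-\frac{b_+}{r_-}(\alpha+J-u)_+ .$$

We claim that $\Delta\Theta\ge0$ whenever $v\le-\alpha$. Again there are three cases.

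1. If $u\le\alpha$, then $\Delta v\ge-b_+t$, and the positive part falls by at least $r_-t$.
2. If $\alpha<u\le k-\alpha$, then neither $u$ nor $v$ falls.
3. If $u>k-\alpha$, then $v$ does not fall, and the positive part vanishes at both ends of the window.

Now consider the window in which $D$ first reaches $\theta M$. At its start, $v\ge\log\theta-J$. At that sampling time, and at every one with $v>-\alpha$, (13) gives $\Theta\ge-(b_+/r_-)\gamma'k-L$. In a good window, $\Theta$ falls by at most a constant. So at this and all later sampling times,

$$v\ge\Theta\ge-(\gamma+\epsilon/4)k-L>\log(m/M).$$

Thus $D>m$ at these times, and (W0) gives $D\ge m_0$ between them. ∎

### D. Tragedy of the commons

Theorems 2 and 3 meet at the same exponent.

**Theorem 4.** *Assume (3) and $b>0$. Let $M=K^{\beta+o(1)}$, let the local networks be arbitrary doubly stochastic matrices, and start from (I1) or (I2).*

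*(a) If $\beta<\gamma$, the metapopulation is extinct by a time $O(\log K)$, with probability tending to one.*

*(b) If $\beta>\gamma$, fix $\epsilon\in(0,\beta-\gamma)$ and put $s_K=\exp(K^{\beta-\gamma-\epsilon})$. With probability tending to one,*

$$K^{\beta-\gamma-\epsilon}\le\min_{s\le s_K}C(s)\le K^{\beta-\gamma+\epsilon},$$

*and, if $b\le r$, the defectors are also alive at time $s_K$.*

*(c) If $\beta>\gamma$, the probability that the cooperators are extinct by time $K$ is $\exp\left(-K^{\beta-\gamma+o(1)}\right)$.*

*Proof.* Part (a) and the upper bound in (b) follow from Theorem 2. Both (I1) and (I2) satisfy the initial condition of Theorem 3 for a suitable $\theta$. That theorem gives the lower bound in (b) and the upper bound in (c). It also gives the survival of the defectors, since $D$ reaches $\theta M$ by Lemma 3.

For the lower bound in (c), use the marked trees from the stopping time of Theorem 2. A death mark with label below $1/K$ is always fatal. Independently for each cooperator, such a mark is its first mark and arrives within unit time with probability at least $c/K$. So all cooperators die with probability at least $\frac12(c/K)^{MK^{-\gamma+\epsilon}}$, for every $\epsilon>0$ and large $K$. ∎

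For the PD, $\beta>\gamma$ is the inequality (1), and $b\le r$ reads $h(\mu^C+\mu^D)\le1$.

Take symmetric migration at rate $\mu$, with $0<h\mu<1$. The critical number of colonies is then

$$M_c=K^{|S|/(h\mu)+o(1)} .$$

Below it, a number of defectors that grows arbitrarily slowly with $K$ destroys a workforce of order $MK$. Above it, the workforce crashes but survives. By Theorem 1, the same metapopulation would collapse without hostility.

## V. Structured metapopulation

For the PD with $h>0$, the exponent is

$$\gamma=\frac{|S|}{[ph_d+(1-p)h_n]\,\mu^D}+\frac{\mu^C}{\mu^D}-1 .$$

Within the regime (3), neither the temptation $T$ nor the network $Q$ appears. A ring, a lattice and an all-to-all network have the same exponent, however small the fixed fraction $q>0$ may be.

Reference [5] compared the nasty-neighbor pattern $h_n>h_d$ with the dear-enemy pattern $h_n<h_d$ numerically. It attributed the advantage of the former to its larger mean hostility. Theorem 4 shows that, for the critical exponent, this explanation is complete. If $p<1/2$, directing the larger of two hostilities at neighbors strictly lowers $\gamma$, provided both patterns satisfy (3). At equal mean hostility, the two patterns have the same exponent.

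For illustration, take the values $|S|=\mu^D=10^{-2}$, $\mu^C=10^{-5}$ and $p=0.1$ from Ref. [5], with hostilities $0.75$ and $0.5$. The nasty-neighbor pattern gives $\gamma\approx0.38$, and the dear-enemy pattern gives $\gamma\approx0.91$. Homogeneous mixed solutions of the deterministic model die out in both cases.

## VI. Conclusion

In the deterministic model, hostility helps by killing defectors more often than cooperators. With discrete individuals it has a second effect, which needs no such asymmetry: it clears ruined colonies of defectors before the last cooperators have died. Under assumption (3), this lowers the number of colonies required in the PD from more than $\exp(K^{1/5})$ to an exactly determined power of $K$. When $b\le r$, the same number of colonies also preserves the defectors. This offers one way in which a destructive cheater lineage can be long-lived.

The results have three limitations. First, we have determined the exponent of the threshold but not its prefactor. Second, the proofs need $q>0$, so they do not cover purely local migration, such as the lattice model of Ref. [7]. Third, the rates are fixed as $K$ grows. The values quoted for the ants have $K\mu^C\approx0.1$, so a quantitative prediction for that species would require migration rates that scale with $K$.

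## Appendix: Other games in a metapopulation

The linear public goods game of Ref. [5] has $f^D=B_0x$ and $f^C=B_0x-c_0$, where $c_0>0$ is the net cost of contributing. Take $\lambda^C=\lambda^D=B_0x$, $\omega^C=c_0$ and $\omega^D=0$. Assumption (3) holds if $q>0$, $B_0>c_0+h\mu^C$ and $h(\mu^D-\mu^C)<c_0$. The threshold is then (1), with $c_0$ in place of $|S|$. Replacing $B_0x$ by any nondecreasing Lipschitz benefit with the same endpoint values leaves it unchanged.

The hawk–dove game of Durrett and Levin [6, 7] has

$$f^C=0.7x-0.9(1-x),\qquad f^D=0.9x-0.6(1-x).$$

Let $\lambda^X$ and $\omega^X$ be the positive and negative parts of $f^X$. Take equal migration rates, $p=1$ and $h=0$, which gives their patch model on $M$ patches. Hawks decline on their own here, so $b>0$ without hostility. We have $a=0.9$, $b=0.6$ and $r=0.7$, so $\gamma=1/2$ and $b\le r$. By Theorem 4, from (I1) or (I2), the transition from rapid extinction to long-lived coexistence occurs at $M=K^{1/2+o(1)}$.
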